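# Optimal Core-Sets for Cylinders and Flats

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a set $P$ of $n$ points in $\mathbb{R}^d$, let $r_j(P)$ be the least $r$ such that some $j$-dimensional flat is within distance $r$ of every point of $P$. An *$\epsilon$-core-set* is a subset $S$ with $r_j(P)\le(1+\epsilon)r_j(S)$. We show that for every $j\ge1$, and every $\epsilon$ below an absolute constant, the worst-case size of a smallest $\epsilon$-core-set is $2^{\Theta(j^2/\epsilon)}$. A deterministic algorithm finds such a set, and a $(1+\epsilon)$-approximate flat, in time $2^{O(j^2/\epsilon)}nd$. Earlier linear-time algorithms were doubly exponential in $j$. The exponent $j^2/\epsilon$ in the running time is also optimal, assuming the Exponential Time Hypothesis.

## 1 Introduction

Given a set $P$ of $n$ points in $\mathbb{R}^d$ and an integer $0\le j<d$, put
$$r_j(P):=\min_F\max_{p\in P}\operatorname{dist}(p,F),$$
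where $F$ ranges over the $j$-flats, that is, the affine subspaces of dimension $j$. Thus $r_0$ is the radius of the smallest enclosing ball, $r_1$ is that of the smallest enclosing cylinder, and $r_{d-1}$ is half the width. Call $S\subset P$ an *$\epsilon$-core-set* if $r_j(P)\le(1+\epsilon)r_j(S)$.

For balls, the size of core-sets is well understood. Bădoiu, Har-Peled and Indyk showed that it need not depend on $d$ [BHI]. Bădoiu and Clarkson found the exact size, $\lceil1/\epsilon\rceil$, under a definition that refers to the center of the smallest ball containing $S$ [BC]. Brandenberg and König did the same for the definition above [BK]. Bădoiu and Clarkson were motivated by algorithms for fitting centers and flats, whose running times are exponential in the core-set size.

For $j\ge1$ the problem is not convex, and it is NP-hard already for $j=1$ [M]. Har-Peled and Varadarajan showed that some $(j/\epsilon)^{O(1)}$ points have a nearly optimal flat in their affine hull [HV1]. (See [SV, WY] for smaller sets of this kind.) Such a set need not have a large radius. They later gave a $(1+\epsilon)$-approximation algorithm with running time $\exp(e^{O(j^2)}/\epsilon^{2j+3})\,nd$ [HV2]. Panigrahy improved this to
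$$\exp\left(e^{O(j^2)}\epsilon^{-2}\log(1/\epsilon)\right)nd,$$
and obtained core-sets of size $2^{O(1/\epsilon^2)}$ for cylinders whose axis contains a given point [P]. These are the best bounds we know of for the problem.

Here we determine both the core-set size and the running time, up to constant factors in the exponent, jointly in $j$ and $\epsilon$.

- Every point set has an $\epsilon$-core-set $S$ of size $2^{O(j^2/\epsilon)}$. In time $2^{O(j^2/\epsilon)}nd$ one can find $S$, together with a $j$-flat within $(1+\epsilon)r_j(S)$ of all of $P$ (Theorem 3.5). This flat need not be the optimal flat of $S$.
- Some point sets have no $\epsilon$-core-set smaller than $2^{\Omega(j^2/\epsilon)}$ (Theorem 2.2). So the size jumps from linear in $1/\epsilon$ for balls to exponential for cylinders.
- Under the Exponential Time Hypothesis, no $(1+\epsilon)$-approximation algorithm runs in time $2^{o(j^2/\epsilon)}$ times a polynomial in the input length (Theorem 5.1).

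The upper bound starts from the observation that the problem becomes convex once we know the coordinates of each point *within* the optimal flat. These coordinates are a linear function of the point, and we search for that function by repeated guessing, in the spirit of [HV2, P]. Two facts make the search short. First, in the norm given by a Löwner-John ellipsoid, there is an initial guess with squared error $O(j)$, however elongated $P$ may be. Second, whenever the convex problem has no good solution, there is a $t\ge1$ such that guessing $O(jt)$ bits reduces the squared error by $\Omega(\epsilon t)$.

Some notation: $|v|$ is the Euclidean norm, $\|X\|$ is the spectral norm, $\|X\|_F$ is the Frobenius norm, and $\Pi_L$ is the orthogonal projection onto a subspace $L$. For positive semidefinite $C$, the eigenvalues are $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$, and $\|X\|_C^2:=\operatorname{tr}(X^TCX)$. Upper bounds on time count real arithmetic operations, with $s^{O(1)}$ charged for diagonalizing a symmetric $s\times s$ matrix.

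Section 2 proves the lower bound on size, and Section 3 the upper bounds. Section 4 applies the same algorithm to other measures of fit. The lower bound on time is in Section 5.

## 2 A Lower Bound for Core-Sets

Both lower bounds come from a way of writing a system of discrete constraints as a point set. We need two standard facts.

First, there is a code $\Omega\subset\{\pm1\}^j$ of size $2^b$, where $b:=\max\{1,\lfloor j/6\rfloor\}\ge j/12$, whose words differ pairwise in at least $j/4$ places. This is the Gilbert-Varshamov argument: by Hoeffding's inequality each chosen word excludes at most $2^je^{-j/8}$ words, so a greedy choice finds at least $\lceil e^{j/8}\rceil\ge2^b$. For $\sigma\in\{\pm1\}^j$, let
$$\Omega_\sigma:=\{(\sigma\circ w)/\sqrt j: w\in\Omega\},$$
where $\circ$ is the entrywise product. This is a set of unit vectors at pairwise distance at least 1.

Second, a $j\times m$ matrix $X$ of independent uniform signs has $\|X\|=O(\sqrt j+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ [V, Theorem 4.4.5]. Integrating the tail, there is an absolute integer constant $\kappa\ge2$ with
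$$\mathbb{E}\|X\|^{2q}\le(\kappa^2m/2)^q\qquad\text{whenever } 1\le j,q\le m. \tag{1}$$

Put $c_0:=1/(3\cdot4000^2\kappa^2)$ and $\epsilon_0:=c_0/4$. Given $j\ge1$ and $0<\epsilon\le\epsilon_0$, let
$$m:=\lfloor c_0j/\epsilon\rfloor,\qquad \gamma:=\frac1\kappa\sqrt{j/m},\qquad \eta:=\gamma/4000,$$
and let $r_-:=\sqrt{1-2\eta^2}$ and $r_+:=\sqrt{1-\eta^2}$. Then $m\ge4j$, $\gamma\le1/2$, and
$$\epsilon\le\eta^2/3,\qquad r_+-r_-\ge\eta^2/2,\qquad\text{so}\qquad(1+\epsilon)r_-<r_+. \tag{2}$$

A *system* has a finite set $\mathcal X$ of variables. Each $x\in\mathcal X$ has a finite domain $D_x$ in the unit ball of $\mathbb{R}^j$, whose points are at pairwise distance at least 1. A *constraint* consists of three variables $x_1,x_2,x_3$, not necessarily distinct, and a set of allowed triples in $D_{x_1}\times D_{x_2}\times D_{x_3}$. An *assignment* is a matrix $\beta$ with a column $\beta_x\in D_x$ for each $x$.

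We associate a vector $z\in\mathbb{R}^{\mathcal X}$ and a set $A\subset\mathbb{R}^j$ with each variable and each constraint. For a variable $x$, these are the basis vector $z:=e_x$ and $A:=D_x$. For a constraint, they are
$$z:=e_{x_1}+\frac{e_{x_2}}{10}+\frac{e_{x_3}}{100},\qquad A:=\left\{\alpha_1+\frac{\alpha_2}{10}+\frac{\alpha_3}{100}:(\alpha_1,\alpha_2,\alpha_3)\text{ allowed}\right\}.$$
In both cases $1\le|z|\le1.11$, and $|\alpha|\le1.11$ for $\alpha\in A$.

Our points lie in $\mathbb{R}^{\mathcal X}\times\mathbb{R}^j$. For each pair $(z,A)$, consider the $(j+1)$-dimensional subspace $Y_z:=\mathbb{R}z\times\mathbb{R}^j$. Normalize all vectors $(sz,v)$ in which $s$ and the entries of $v$ are odd integers of absolute value at most $1+4\sqrt j/\eta$. This gives $m^{O(j)}$ unit vectors, and every unit vector of $Y_z$ is within $\eta$ of one of them. From this net, keep the points at distance at least $2\eta$ from each of the lines
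$$\mathbb{R}(z,-\gamma\alpha),\qquad\alpha\in A.$$
The points kept form the *block* of the variable or constraint. The point set $P$ of the system is the union of all the blocks. Note that $P=-P$.

**Lemma 2.1** *(a) Let $\beta$ be an assignment with $\|\beta\|\le1/\gamma$. Let $P'$ be the union of the blocks of all variables and of the constraints that $\beta$ satisfies. Then $r_j(P')\le r_-$.*

*(b) If no assignment satisfies all the constraints, then $r_j(P)\ge r_+$.*

*Proof:* For (a), let $B$ be the map $(u,v)\mapsto\gamma\beta u+v$, and let $L$ be the orthogonal complement of its kernel. Then $\dim L=j$ and $\|B\|^2\le2$. Let $p=(sz,v)$ belong to one of the blocks making up $P'$. The vector $\alpha:=\beta z$ is in the set $A$ of that block, so
$$|Bp|=|v+\gamma s\alpha|=|p-s(z,-\gamma\alpha)|\ge2\eta.$$
Since $Bp=B\Pi_Lp$, we have $|\Pi_Lp|^2\ge2\eta^2$, and so $\operatorname{dist}(p,L)\le r_-$.

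For (b), suppose that $r_j(P)<r_+$. As $P=-P$, translating an optimal flat to the origin does not increase its largest distance to $P$. So some $j$-dimensional subspace $L$ has $|\Pi_Lp|>\eta$ for all $p\in P$. We claim that for each pair $(z,A)$,

$(*)$ every nonzero vector of $L^\perp\cap Y_z$ is a multiple of some $(z,-\gamma\xi)$ with $\operatorname{dist}(\xi,A)\le0.003$.

Let $y=(sz,v)$ be such a vector, of unit length. A net point within $\eta$ of $y$ has projection on $L$ of length at most $\eta$, so it was not kept. Hence $|y-s'(z,-\gamma\alpha)|<3\eta$ for some $s'\in\mathbb{R}$ and $\alpha\in A$. This gives $|s-s'|<3\eta$ and $|v+\gamma s'\alpha|<3\eta$, and therefore
$$|y-s(z,-\gamma\alpha)|=|v+\gamma s\alpha|<6\eta.$$
Since $|(z,-\gamma\alpha)|\le1.25$, it follows that $|s|>1/2$. So $\xi:=-v/(\gamma s)$ has $|\xi-\alpha|<12\eta/\gamma=0.003$, proving $(*)$.

Now $\dim Y_z>\dim L$, so $L^\perp\cap Y_z\ne\{0\}$. For each variable $x$, then, there are $\xi_x\in\mathbb{R}^j$ and $\beta_x\in D_x$ with $(e_x,-\gamma\xi_x)\in L^\perp$ and $|\xi_x-\beta_x|\le0.003$. For a constraint with pair $(z,A)$, linearity gives
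$$\left(z,-\gamma(\xi_{x_1}+\xi_{x_2}/10+\xi_{x_3}/100)\right)\in L^\perp.$$
By $(*)$, $\operatorname{dist}(\beta z,A)\le0.003(1+1.11)<0.01$. But for distinct triples of $D_{x_1}\times D_{x_2}\times D_{x_3}$, the sums $\alpha_1+\alpha_2/10+\alpha_3/100$ are at distance at least $\min\{1-0.22,\ 0.1-0.02,\ 0.01\}=0.01$. So $(\beta_{x_1},\beta_{x_2},\beta_{x_3})$ is allowed, and $\beta$ satisfies every constraint. ■

**Theorem 2.2** *Given $j\ge1$ and $0<\epsilon\le\epsilon_0$, there are $d$ and a finite set $P\subset\mathbb{R}^d$ whose $\epsilon$-core-sets all have size at least $2^{c_0j^2/(48\epsilon)}$.*

*Proof:* Take a complete rooted tree with $m$ levels, in which each internal node has one child for each word of $\Omega$. The variables are the nodes. Node $x$ receives a random sign vector $\sigma_x$, and has domain $\Omega_{\sigma_x}\cup\{0\}$. The constraints are:

- $\beta_x\ne0$, for the root $x$;
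- if $\beta_x=(\sigma_x\circ w)/\sqrt j$ then $\beta_y\ne0$, where $y$ is the child of $x$ for the word $w$;
- $\beta_x=0$, for each leaf $x$.

The first two kinds force a path of nonzero values from the root to a leaf, so the system is unsatisfiable. By Lemma 2.1(b), its point set has $r_j(P)\ge r_+$.

For each leaf $x$ there is an assignment that violates only the constraint $\beta_x=0$. It gives each proper ancestor of $x$ the value that leads toward $x$, gives $x$ the value of some fixed word, and gives all other nodes zero. Its nonzero columns, multiplied by $\sqrt j$, form a $j\times m$ matrix of independent signs. By (1) with $q=1$ and Markov's inequality, the assignment has norm at most $1/\gamma$ with probability at least $1/2$. Call $x$ *good* in that case, and fix the signs so that at least half the leaves are good.

If $S\subset P$ misses the block of the constraint $\beta_x=0$ for a good leaf $x$, then $r_j(S)\le r_-$ by Lemma 2.1(a), and $S$ is not an $\epsilon$-core-set by (2). These blocks are disjoint, since the first component of each point in the block for $x$ is a nonzero multiple of $e_x$. So an $\epsilon$-core-set has at least $2^{b(m-1)-1}\ge2^{bm/2}$ points. Finally, $b\ge j/12$ and $m\ge c_0j/(2\epsilon)$. ■

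## 3 Optimal Core-Sets

We now show that $2^{O(j^2/\epsilon)}$ points always suffice. We first fit linear subspaces of dimension at most $k$, where $1\le k\le d$, and describe the input in a form that Section 4 can reuse. Throughout, $0<\epsilon\le1$.

Let $\mathcal C$ be a compact convex set of positive semidefinite $d\times d$ matrices. The *cost* of a subspace $L$ is $\max_{C\in\mathcal C}\|I-\Pi_L\|_C$. When $\mathcal C=\operatorname{conv}\{pp^T:p\in P\}$, this is the largest distance from $L$ to a point of $P$.

The algorithm examines $\mathcal C$ by *queries*: given a matrix $X$, the *answer* is a $C\in\mathcal C$ that maximizes $\|X\|_C$. It is also given $C_0\in\mathcal C$ and $\Gamma\ge1$ such that
$$C\preceq\Gamma(I+kC_0)\qquad\text{for all }C\in\mathcal C. \tag{3}$$
It seeks a subspace of cost at most $1+\epsilon$, and we will show that it finds one under the following assumption.

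**(A)** There is a $d\times k$ matrix $V$ with orthonormal columns such that $\|I-VV^T\|_C\le1$ for $C=C_0$, and for every answer $C$ received during the run.

Apart from $C_0$, the assumption concerns only the answers, and this is why the answers will give a core-set. It extends to every convex combination $C$ of these matrices, and implies for such $C$ that
$$\sum_{i>k}\lambda_i(C)\le1. \tag{4}$$

The first step roughly approximates the Löwner-John ellipsoid of the input together with the unit ball. It is a variant of Khachiyan's iteration [K].

**Round.** Start with $C:=C_0$, and let $\tau:=1/(8k)$. Repeat the following:

- Let $H:=I+kC$, and let $C'$ be the answer for $H^{-1/2}$.
- If $\operatorname{tr}(H^{-1}C')\le4$, return $H$. Otherwise set $C:=(1-\tau)C+\tau C'$.

The matrix returned satisfies
$$\operatorname{tr}(H^{-1}C')\le4,\quad\text{and hence}\quad C'\preceq4H,\qquad\text{for all }C'\in\mathcal C. \tag{5}$$

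**Lemma 3.1** *Under (A), Round returns after at most $9k\ln(2ek\Gamma)$ updates.*

*Proof:* Let $\mu_i:=k\lambda_i(C)/(1+k\lambda_i(C))$. By (4), $\sum_i\mu_i\le2k$. Replacing $C$ by $(1-\tau)C$ therefore multiplies $\det H$ by
$$\prod_i(1-\tau\mu_i)\ge1-2k\tau=3/4.$$
It also does not decrease $\operatorname{tr}(H^{-1}C')$. Adding $k\tau C'=C'/8$ to $H$ then multiplies the determinant by at least $1+\operatorname{tr}(H^{-1}C')/8\ge3/2$. So each update gains a factor of at least $9/8$.

Let $H_0:=I+kC_0$. By (4) and (3), at all times
$$\det H\le e^k\prod_{i\le k}(1+k\lambda_i(C))\le e^k\prod_{i\le k}2k\Gamma\lambda_i(H_0)\le(2ek\Gamma)^k\det H_0.$$
The bound follows, since $\ln(9/8)>1/9$. ■

Let the columns of $W_0$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $H$.

**Lemma 3.2** *The matrix $V$ in (A) can be chosen so that $\|V-W_0\|_H^2\le8k$.*

*Proof:* Let $Y:=(H-I)^{1/2}$. By (A), $\|Y-VV^TY\|_F^2\le k$. The same holds with $W_0$ in place of $V$, since $W_0W_0^TY$ is a best rank-$k$ approximation to $Y$. With $X:=V^TY$ and $X_0:=W_0^TY$, the triangle inequality gives
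$$4k\ge\|VX-W_0X_0\|_F^2=\|X\|_F^2+\|X_0\|_F^2-2\operatorname{tr}(X_0^T(W_0^TV)X).$$
The $k\times k$ matrix $W_0^TV$ has norm at most 1, so it is a convex combination of orthogonal matrices. The right-hand side is affine in that matrix, so some orthogonal $R$ has $\|RX-X_0\|_F^2\le4k$. Replace $V$ by $VR^T$, which leaves $VV^T$ unchanged. Then
$$\|V-W_0\|_H^2=\|V-W_0\|_F^2+\|(V-W_0)^TY\|_F^2\le4k+4k.\qquad■$$

Next we describe the convex step. Given a $d\times k$ matrix $W$, regard $W^Tp$ as a guess for the coordinates $V^Tp$ of a point $p$. We seek a $d\times k$ matrix $A$ that makes every $|p-AW^Tp|$ small. For $A=V$, the residual is the sum of the orthogonal vectors $(I-VV^T)p$ and $V(V-W)^Tp$. Thus for any positive semidefinite $C$,
$$\|I-WV^T\|_C^2=\|I-VV^T\|_C^2+\|V-W\|_C^2. \tag{6}$$
Choose an integer $T=O((k/\epsilon)\log(2k/\epsilon))$ with $\epsilon T\ge3k\ln(1+4T)+9k$.

**Fit$(W)$.** Let $M_0:=H$. For $t=1,\dots,T$:

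- Find $A_t$ minimizing $\|I-WA_t^T\|_{M_{t-1}}$, and let $C_t$ be the answer for $I-WA_t^T$.
- If $\|I-WA_t^T\|_{C_t}^2\le1+2\epsilon$, *succeed*, and output the column space of $A_t$. Otherwise set $M_t:=M_{t-1}+C_t$.

If no step succeeds, return $\bar C:=(C_1+\dots+C_T)/T$.

A subspace $L$ output by Fit has cost at most $\sqrt{1+2\epsilon}\le1+\epsilon$, because $\operatorname{dist}(p,L)\le|p-A_tW^Tp|$ for every vector $p$. If there is no output, then $\bar C$ shows where $W$ is wrong. The proof uses a determinant argument familiar from online least squares [AW].

**Lemma 3.3** *Suppose that (A) holds, $\|V-W\|_H^2\le8k$, and Fit$(W)$ returns $\bar C$. Then $\|V-W\|_{\bar C}^2\ge\epsilon$.*

*Proof:* Let $f_t:=\min_A\|I-WA^T\|_{M_t}^2$. Since $H\succeq I$ and $WA^T$ has rank at most $k$, we have $f_0\ge d-k$. By (A), $\|I-VV^T\|_H^2\le(d-k)+k=d$. Taking $A=V$ and using (6),
$$f_T-f_0\le9k+T+T\|V-W\|_{\bar C}^2. \tag{7}$$

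For a lower bound, let $\mathcal U$ be the column space of $W$. Let $\ell_t\ge0$ be least such that $u^TC_tu\le\ell_t\,u^TM_{t-1}u$ for all $u\in\mathcal U$. Given any $A$, put
$$s:=\|W(A-A_t)^T\|_{M_{t-1}},\qquad a:=\|I-WA^T\|_{C_t}.$$
As $A_t$ is a least-squares solution, $\|I-WA^T\|_{M_t}^2=f_{t-1}+s^2+a^2$. As step $t$ did not succeed, the triangle and Cauchy-Schwarz inequalities give
$$1+2\epsilon<(a+\sqrt{\ell_t}\,s)^2\le(1+\ell_t)(a^2+s^2).$$
Therefore
$$f_t-f_{t-1}\ge\frac{1+2\epsilon}{1+\ell_t}\ge(1+2\epsilon)(1-\ln(1+\ell_t)).$$

The determinant of the quadratic form $M_t$ on $\mathcal U$ is at least $1+\ell_t$ times that of $M_{t-1}$. By (5), $M_T\preceq(1+4T)M_0$. So $\sum_t\ln(1+\ell_t)\le k\ln(1+4T)$, and
$$f_T-f_0\ge T+2\epsilon T-3k\ln(1+4T)\ge T+\epsilon T+9k.$$
Comparing with (7) proves the lemma. ■

We use $\bar C$ to list corrections to $W$. Let $u_1,\dots,u_s$ be orthonormal eigenvectors for the nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_s$ of $H^{-1/2}\bar CH^{-1/2}$. For an integer $t\ge1$, let $U_t$ be the matrix of the first $\min\{t,s\}$ of them. Put $g:=\sqrt{\epsilon/(8k)}$. A *$t$-correction* of $W$ is a matrix
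$$W+gH^{-1/2}U_tN,$$
where $N$ is an integer matrix with $\|N\|_F^2\le4kt$.

**Lemma 3.4** *There are at most $2^{4kt}$ $t$-corrections. If $\|V-W\|_{\bar C}^2\ge\epsilon$, then for some $t\ge1$ there is a $t$-correction $W'$ with*
$$\|V-W'\|_H^2\le\|V-W\|_H^2-\epsilon t/8.$$

*Proof:* The matrix $N$ has at most $kt$ entries, and by Cauchy-Schwarz their absolute values sum to at most $2kt$. This leaves at most $2^{kt}\binom{3kt}{kt}\le2^{4kt}$ choices.

Let $E:=H^{1/2}(V-W)$ and $a_t:=\|U_t^TE\|_F^2$. With $\lambda_{s+1}:=0$, summation by parts and (5) give
$$\sum_{t\le s}(\lambda_t-\lambda_{t+1})a_t=\|V-W\|_{\bar C}^2\ge\epsilon,\qquad\sum_{t\le s}(\lambda_t-\lambda_{t+1})t=\operatorname{tr}(H^{-1}\bar C)\le4.$$
So $a_t\ge\epsilon t/4$ for some $t\ge1$. The sequence $a_t$ is bounded, so there is a largest such $t$. For that $t$,
$$\epsilon t/4\le a_t\le a_{t+1}<\epsilon(t+1)/4\le\epsilon t/2.$$

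Obtain $N$ by rounding the entries of $U_t^TE/g$ toward zero. Then $\|N\|_F^2\le a_t/g^2\le4kt$, and $\|U_t^TE-gN\|_F^2\le ktg^2=\epsilon t/8$. For the resulting $t$-correction,
$$\|V-W'\|_H^2=\|E-gU_tN\|_F^2=\|E\|_F^2-a_t+\|U_t^TE-gN\|_F^2\le\|E\|_F^2-\epsilon t/8.\qquad■$$

**Algorithm.** Run Round, giving up if it exceeds the bound of Lemma 3.1. Then call Search$(W_0,\lceil64k/\epsilon\rceil)$, where Search$(W,h)$ does the following:

- Run Fit$(W)$. If it succeeds, stop the whole algorithm with its output.
- Otherwise, for each $t=1,\dots,h$ and each $t$-correction $W'$ of $W$, call Search$(W',h-t)$.

**Theorem 3.5** *Given $n$ points $P\subset\mathbb{R}^d$, $1\le j<d$ and $0<\epsilon\le1$, one can find deterministically, in time $2^{O(j^2/\epsilon)}nd$, a set $S\subset P$ of size $2^{O(j^2/\epsilon)}$ and a $j$-flat $F$ such that*
$$\max_{p\in P}\operatorname{dist}(p,F)\le(1+\epsilon)r_j(S).$$
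*In particular, $S$ is an $\epsilon$-core-set and $F$ is $(1+\epsilon)$-approximately optimal. The same holds when the points have weights $w_p>0$, and $\operatorname{dist}(p,F)$ is replaced by $\operatorname{dist}(p,F)/w_p$, both here and in the definition of $r_j$.*

*Proof:* We first bound the length of a run. A call with budget $h$ leads to at most $2^{(4k+2)h}$ calls, itself included. This is clear for $h=0$, and for $h\ge1$ it follows by induction from
$$1+\sum_{t=1}^h2^{4kt}2^{(4k+2)(h-t)}\le1+\tfrac13\,2^{(4k+2)h}.$$
So every run makes $2^{O(k^2/\epsilon)}$ calls to Fit.

Next, a run that satisfies (A) succeeds. Suppose it does not, and take $V$ as in Lemma 3.2. The first call has
$$\|V-W\|_H^2\le\min\{8k,\epsilon h/8\}.$$
Among the calls with this property, take one with $h$ least. By Lemmas 3.3 and 3.4, some $t$-correction has $\|V-W'\|_H^2\le\min\{8k,\epsilon(h-t)/8\}$. In particular $t\le h$, so Search$(W',h-t)$ is called. This contradicts the choice of $h$.

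Now consider fitting a subspace to $P$, and write $\rho(S)$ for the least possible largest distance from $S$ to a $k$-dimensional subspace. We may assume that $P$ spans more than $k$ dimensions, since otherwise its span is an exact solution. Choose $p_1,\dots,p_{k+1}\in P$ greedily, each farthest from the span of its predecessors. Let $\delta>0$ be the last of these distances, so $\rho(P)\le\delta$. By [CM], the parallelepiped spanned by any $k$ points of $P$ has volume at most $k!$ times that of $p_1,\dots,p_k$. This has two consequences.

First, $\rho_0:=\rho(\{p_1,\dots,p_{k+1}\})\ge\delta/(k+1)!$. Indeed, the projections of these $k+1$ points on their optimal subspace are linearly dependent. The point with the largest coefficient, in absolute value, in a dependence is within $(k+1)\rho_0$ of the span of the others. Computing the volume of all $k+1$ points in two ways gives $\delta\le(k+1)\rho_0\,k!$.

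Second, every $p\in P$ can be written as $\sum_{i\le k}c_ip_i+y$, with $y$ orthogonal to $p_1,\dots,p_k$, $|y|\le\delta$, and $|c_i|\le k!$. The last bound holds because replacing $p_i$ by $p$ multiplies the volume by at least $|c_i|$.

For each of the $O(k\log(2k)/\epsilon)$ values $r=\delta(1+\epsilon)^{-i}\ge\delta/(k+1)!$, with $i=0,1,\dots$, run the algorithm with
$$\mathcal C:=\operatorname{conv}\{pp^T/r^2:p\in P\},\qquad C_0:=\frac1{kr^2}\sum_{i\le k}p_ip_i^T.$$
For $p\in P$ and any vector $u$, Cauchy-Schwarz gives
$$(u\cdot p)^2/r^2\le\left(k(k!)^2+\delta^2/r^2\right)u^T(I+kC_0)u,$$
so (3) holds with $\Gamma:=2((k+1)!)^2$. Each query $X$ is answered by a single point, one that maximizes $|X^Tp|$. Let $S$ consist of $p_1,\dots,p_{k+1}$ and the points used as answers in all the runs. Then $|S|=2^{O(k^2/\epsilon)}$.

Every $d\times d$ matrix that occurs is a multiple of $I$ plus a matrix of rank $(2k/\epsilon)^{O(1)}$, which we keep in factored form. Each step therefore takes time $(2k/\epsilon)^{O(1)}nd$, and the total is $2^{O(k^2/\epsilon)}nd$.

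Since $\delta/(k+1)!\le\rho(S)\le\delta$, one of the values tried has $\rho(S)\le r\le(1+\epsilon)\rho(S)$. For that run, an optimal subspace of $S$ shows that (A) holds. So the best subspace $L$ found satisfies
$$\max_{p\in P}\operatorname{dist}(p,L)\le(1+\epsilon)^2\rho(S). \tag{8}$$

It remains to pass to flats and weights. We may assume that $\epsilon\le1/7$ and $P\ne\{0\}$. Put
$$\Delta:=2\,\frac{\max_pw_p}{\min_pw_p}\max_p|p|,\qquad\Lambda:=3\Delta/\epsilon.$$
Apply (8), with $k=j+1$, to the points $(p,\Lambda)/w_p\in\mathbb{R}^{d+1}$. For any $j$-flat $F'$, the span of $F'\times\{\Lambda\}$ has dimension $k$. So we obtain $S\subset P$ and a subspace $L$ with
$$\operatorname{dist}((p,\Lambda),L)\le Rw_p\quad\text{for all }p\in P,\qquad\text{where }R:=(1+\epsilon)^2r_j(S).$$
Considering a flat through the origin shows that $Rw_p\le\Delta$.

Let $F:=\{x:(x,\Lambda)\in L\}$, and let $(x,\Lambda+\theta)$ be the point of $L$ nearest to $(p,\Lambda)$. Then $|x-p|$ and $|\theta|$ are at most $Rw_p$, and $|x|\le2\Delta$. The point $x\Lambda/(\Lambda+\theta)$ is in $F$, and its distance from $x$ is at most $2\Delta Rw_p/(\Lambda-\Delta)\le\epsilon Rw_p$. Hence
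$$\operatorname{dist}(p,F)/w_p\le(1+\epsilon)^3r_j(S).$$
The flat $F$ has dimension at most $j$, and can be extended to a $j$-flat. Starting with $\epsilon/7$ in place of $\epsilon$ completes the proof. ■

The two theorems can be restated as a Helly-type theorem for transversals.

**Corollary 3.6** *Let $h(j,\epsilon)$ be the least $h$ with the following property: for every finite family of balls, of any radii and in any dimension, if every $h$ or fewer of them meet a common $j$-flat, then all of them do after their radii are multiplied by $1+\epsilon$. Then $h(j,\epsilon)=2^{\Theta(j^2/\epsilon)}$ for $j\ge1$ and $0<\epsilon\le\epsilon_0$.*

*Proof:* For the upper bound, apply Theorem 3.5 to the centers, with the radii as weights. For the lower bound, put balls of radius $r_-$ at the points of Theorem 2.2. ■

## 4 Alternate Objectives

The algorithm is not tied to the largest distance. Let $\nu$ be a norm on $\mathbb{R}^n$ that is monotone on nonnegative vectors, and define the *$\nu$-cost* of a subspace $L$, for points $p_1,\dots,p_n$, as
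$$\nu\left(\operatorname{dist}(p_1,L)^2,\dots,\operatorname{dist}(p_n,L)^2\right)^{1/2}.$$
Let $G$ be the set of $g\ge0$ with $g\cdot u\le\nu(u)$ for all $u\ge0$. We assume that, given $u\ge0$, we can find in polynomial time a $g\in G$ with $g\cdot u=\nu(u)$.

Taking $\nu$ to be the $\ell_{p/2}$ norm gives $\ell_p$ subspace approximation [SV], for any $p\ge2$. Taking $\nu(u)$ to be the largest sum of the $|u_i|$ over given groups of points gives socially fair low-rank approximation. For the latter, time exponential in a polynomial of $k$ was obtained in [SVWZ] when the number of groups and the accuracy are constant. The exponent below depends neither on $p$ nor on the number of groups.

**Theorem 4.1** *A $k$-dimensional subspace whose $\nu$-cost is within a factor $1+\epsilon$ of the minimum can be found deterministically in time $2^{O(k^2/\epsilon)}(nd)^{O(1)}$.*

*Proof:* By rescaling the points and the coordinates of $\mathbb{R}^n$, we may assume that $\nu(e_i)=1$ for all $i$. Then $G\subset[0,1]^n$, and $(1/n,\dots,1/n)\in G$ by monotonicity. Put
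$$\mathcal C:=\Big\{\sum_ig_ip_ip_i^T:g\in G\Big\},\qquad C_0:=\frac1n\sum_ip_ip_i^T.$$
The cost in Section 3 is now the $\nu$-cost, and a query $X$ is answered by finding $g$ for the vector with entries $u_i=|X^Tp_i|^2$. Every $C\in\mathcal C$ has $C\preceq nC_0$. So (3) holds with $\Gamma=n$ at every scale, and the square of the optimal cost lies between $\theta:=\sum_{i>k}\lambda_i(C_0)$ and $n\theta$.

If $\theta=0$, the points lie in a $k$-dimensional subspace. Otherwise, run the algorithm on $\mathcal C/r^2$ for each $r=\sqrt\theta(1+\epsilon)^i\le(1+\epsilon)\sqrt{n\theta}$, with $i\ge0$. Assumption (A) holds once $r$ is at least the optimum. As in the proof of Theorem 3.5, such a run succeeds, and every run makes $2^{O(k^2/\epsilon)}$ calls to Fit. The best output is within $(1+\epsilon)^2$ of optimal, and we start with $\epsilon/3$ in place of $\epsilon$. ■

## 5 A Lower Bound for Running Time

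Theorem 2.2 applies to any algorithm that outputs a core-set. Lemma 2.1 also gives a conditional bound for all algorithms, in the Turing machine model. The Exponential Time Hypothesis (ETH) states that for some $s>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{sN})$ [IP].

**Theorem 5.1** *Let $j\ge1$ and $0<\epsilon\le\epsilon_0$. Given a subroutine that approximates $r_j$ within a factor $1+\epsilon$, satisfiability of a 3-CNF formula with at most $c_0j^2/(24\epsilon)$ variables can be decided deterministically in time $(j/\epsilon)^{O(j)}$. The subroutine is called on points in dimension $O(j/\epsilon)$, with coordinates of $O(\log(j/\epsilon))$ bits.*

*Hence under ETH there is a $c>0$ such that no algorithm approximates $r_j$ within $1+\epsilon$ in time $2^{cj^2/\epsilon}$ times a polynomial in the input length. This holds even with $j$ fixed at any positive value, or with $\epsilon$ fixed at any value up to $\epsilon_0$.*

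*Proof:* Use the parameters of Section 2. The formula has at most $bm$ variables. Add dummy variables, and split them into $m$ groups of $b$. Identify the truth assignments of each group with the words of $\Omega$.

Given a $j\times m$ sign matrix $\sigma$, form a system with one variable $x$ for each group, with domain $\Omega_{\sigma_x}$. Each clause becomes a constraint on the groups of its three literals. The system is satisfiable exactly when the formula is. Its point set $P_\sigma\subset\mathbb{R}^{m+j}$ has $m^{O(j)}$ points. It can be listed in time $m^{O(j)}$, since deciding whether to keep a net point needs only arithmetic in $\mathbb{Q}(\sqrt m)$.

Let $q:=\lceil\log_2(2j)\rceil\le m$. By [ABI], in time $(jm)^{O(q)}=m^{O(j)}$ we can list sign matrices so that, for a random $\sigma$ from the list, any $2q$ entries are independent and uniform. We build $P_\sigma$ for every $\sigma$ in the list.

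If the formula is unsatisfiable, then $r_j(P_\sigma)\ge r_+$ for every $\sigma$, by Lemma 2.1(b). If it is satisfiable, fix a satisfying assignment, with words $w_x$, and let $X$ have columns $\sigma_x\circ w_x$. The trace of $(XX^T)^q$ is a polynomial of degree $2q$ in the entries of $\sigma$, so its mean is the same as for fully independent signs. By (1),
$$\mathbb{E}\|X\|^{2q}\le\mathbb{E}\operatorname{tr}\left((XX^T)^q\right)\le j(\kappa^2m/2)^q\le(\kappa^2m)^q.$$
So for some $\sigma$ the assignment $X/\sqrt j$ has norm at most $1/\gamma$, and $r_j(P_\sigma)\le r_-$ by Lemma 2.1(a).

Round the coordinates to $O(\log m)$ bits, moving each point by at most $\eta^2/20$. This changes $r_j$ by at most the same amount. By (2),
$$(1+\epsilon)(r_-+\eta^2/20)<r_+-\eta^2/20,$$
so the subroutine distinguishes the two cases.

For the last statement, given a formula with a large number $N$ of variables, choose whichever of $j$ and $\epsilon$ is free so that $N\le c_0j^2/(24\epsilon)\le2N$. Then $(j/\epsilon)^{O(j)}=2^{o(N)}$. An algorithm as described would decide satisfiability in time $2^{48cN/c_0+o(N)}$, contradicting ETH when $c<sc_0/48$. ■

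## 6 Conclusions

For fitting a flat of dimension $j\ge1$ in high dimension, the quantity $j^2/\epsilon$ governs the size of core-sets, the Helly number for approximate transversals of balls, and, under ETH, the running time. The constants in the upper and lower exponents are far apart, and we have not tried to find the largest $\epsilon$ for which the lower bounds hold. We also do not know whether Theorem 4.1 extends, with the same exponent, to $\ell_p$ objectives with $p<2$.
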